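# Global Attitude Controllability by Weak Magnetic Torques under Nonconservative Air Drag

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a rigid satellite steered by magnetic rods of bounded dipole. The environmental torque, such as that of air drag panels, may be nonconservative and arbitrarily larger than the control torque. We assume that this torque is periodic in time, Lipschitz, piecewise smooth and independent of the angular velocity, and that the magnetic field is periodic and changes direction. We prove that the nonlinear attitude dynamics are globally controllable whenever the mean control authority exceeds twice the *windmill torque*, the largest spin-up torque left after averaging over the orbit and the torque-free tumble. The factor two cannot be lowered below one. As a consequence, arbitrarily weak rods control a triaxial satellite whose major and minor axes lie in mirror planes, whatever its panel size. On a circular orbit with smooth, orbit-periodic air density, they control every flat-panel satellite if and only if the density is equal at opposite points of the orbit.

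## I. Nomenclature

| Symbol | Meaning |
|---|---|
| $R$ | Attitude matrix, body frame to inertial frame |
| $J$ | Inertia matrix in the body frame |
| $h$ | Angular momentum in the inertial frame |
| $\ell,\ e$ | Its inertial and body directions, $\ell=h/\lvert h\rvert$, $e=R^T\ell$ |
| $m,\ \mu$ | Dipole moment and its bound |
| $b,\ \tau$ | Magnetic field and environmental torque |
| $v$ | Unit velocity relative to the air |
| $S[\cdot]$ | Cross-product matrix |
| $\langle\cdot\rangle$ | Time average over one period $T$ |
| $[\cdot]$ | Average over a torque-free tumble, see (4) |

## II. Introduction

Sutherland, Kolmanovsky and Girard [1] added four air drag panels to a magnetically actuated cubesat to help it point along its velocity. They gave conditions for controllability of the linearization and simulated recovery from a tumble. Their design raises a question that a linearization cannot answer: can the rods still recover the satellite when the panels are much stronger than they are? Away from the target attitude, the torque of flat panels has no potential. It can feed energy into a tumble, as wind does to a windmill.

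We show that a sufficient rod strength is set by one averaged quantity, however large the peak torque. For periodic, rate-independent torques with the regularity stated in Section III, any state can be steered exactly to any other if
$$\mu\beta>2W.$$
Here $\mu\beta$ is the mean torque that the rods can exert about the least favorable inertial axis, and $W$ is the windmill torque. For the panel geometry of [1], $W=0$. We also determine which symmetry groups of a triaxial body, and which density profiles on a circular orbit, guarantee controllability for every $\mu>0$.

Earlier controllability results for magnetic actuation with gravity gradient or aerodynamic torque concern linearized models [1]–[3]. Aerodynamic pointing with active damping is studied for particular designs in [4], [5]. The closest nonlinear result is that of Bhat [6], who proved global controllability in a periodic field with no environmental torque. His proof, like those of [7], [8], relies on recurrence of the uncontrolled motion. With panels, no conserved quantity is available to supply recurrence, and Theorem 3 shows that controllability by weak rods can actually fail.

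We instead balance the flux into a reachable set against the size of its boundary. This idea comes from work on incompressible flows by Burago, Ivanov and Novikov [9] and Cardaliaguet, Nolen and Souganidis [10]. There the drift is bounded and the control acts in every direction. Here the drift is unbounded and has resonances, and the control acts in two of six directions. Averaging over torque-free motion is classical [11]. The half-orbit cancellation used in Theorem 3 was observed for sunlight on asteroids by Rubincam and Paddack [12].

Section III gives the model and Section IV the main theorem. Section V applies it to drag panels, and Section VI concludes. The longer proofs are in the appendices.

## III. Equations of Motion

### A. Kinematics and Dynamics

With all vectors resolved in the inertial frame, the model is
$$\dot R=R\,S[J^{-1}R^Th],\qquad \dot h=\tau(t,R)+m\times b(t),\qquad |m|\le\mu. \tag{1}$$
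Three orthogonal rods with limit $\mu$ produce every such dipole, and none longer than $\sqrt3\mu$. The body is not planar, so $(\operatorname{tr}J)I-2J$ is positive definite. We make two assumptions throughout.

**A1)** The field $b$ is smooth, $T$-periodic, nowhere zero, and not parallel to a fixed line. Hence
$$\beta:=\min_{|\ell|=1}\langle|\ell\times b|\rangle>0 .$$

**A2)** The torque $\tau$ is $T$-periodic and Lipschitz in $(t,R)$. It is piecewise smooth, meaning that its domain is a countable union of closed sets on each of which it agrees with a smooth function.

The period may span many orbits, so a field that rotates with the Earth is allowed on a periodic orbit with a repeating ground track.

### B. Environmental Torques

A *potential torque* satisfies $\ell\cdot\tau(t,R)=-\partial_\alpha V(t,\exp(\alpha S[\ell])R)|_{\alpha=0}$ for all $\ell$, with $V$ smooth and periodic. Gravity gradient and residual dipole torques are examples.

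A *wind torque* has the form
$$\tau(t,R)=R\,a\big(t,R^Tv(t)\big), \tag{2}$$
with $v$ smooth and periodic. For flat panels with areas $A_i$, unit normals $n_i$ and centroids $r_i$, the drag model of [1], extended to flow on either face, is
$$a(t,w)=q(t)\,w\times\sum_iA_i|n_i\cdot w|\,r_i. \tag{3}$$
Here $q$, assumed smooth and periodic, is the dynamic pressure times the drag coefficient. To include mutual shadowing, replace the sum by the first moment of the satellite's projection along $w$. For a finite union of polygons, both versions are odd, Lipschitz and semialgebraic in $w$. In particular they satisfy A2.

The work form of (3) is $-q\sum A_i|n_i\cdot w|\,r_i\cdot dw$. Its exterior derivative on the sphere has density
$$-q\sum_i A_i\operatorname{sign}(n_i\cdot w)\,(n_i\times r_i)\cdot w.$$
For pairwise nonparallel normals, this jumps across $n_i\cdot w=0$ unless $n_i\times r_i=0$. Thus the swept panels of [1] have no potential.

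## IV. Control Analysis

### A. The Windmill Torque

Call $(R,h)$ *regular* if $h\ne0$ and either $J$ is scalar or $e^TJ^{-1}e$ is not an eigenvalue of $J^{-1}$. Let $R(s)$ be the torque-free motion from a regular state. Then $e(s)$ has a period $P$. If $J$ is scalar, $e$ is constant and any $P$ will do. For a function $g(R,h)$, put
$$[g]=\frac1{2\pi P}\int_0^P\!\!\int_0^{2\pi}g\big(\exp(\alpha S[\ell])R(s),h\big)\,d\alpha\,ds. \tag{4}$$
Define
$$\sigma=[\,\ell\cdot\langle\tau\rangle\,],\qquad W=\sup_{\text{regular states}}|\sigma|,$$
where the time average is taken at fixed attitude.

The function $\sigma$ is the averaged rate of change of $|h|$. It is linear in $\tau$ and independent of $|h|$. Reversing $h$ retraces the same attitudes, so
$$\sigma(R,-h)=-\sigma(R,h). \tag{5}$$
A potential torque contributes nothing to $\sigma$, because its integral over $\alpha$ vanishes.

### B. Global Controllability

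We call (1) *globally controllable* if, for all $t_0,t_1$, any state at time $t_0$ can be steered to any state at some later time $t_1+kT$, $k\in\mathbb Z$. Let $\mu_*$ be the infimum of the bounds $\mu>0$ for which this holds.

**Theorem 1:** Under A1 and A2, system (1) is globally controllable whenever $\mu\beta>2W$. In particular, $W=0$ implies global controllability for every $\mu>0$.

Appendices A and B contain the proof.

The factor 2 cannot be replaced by a number below 1. Let $\ell_*$ attain the minimum that defines $\beta$, and take the constant torque $\tau=W\ell_*$. Under every control, $\ell_*\cdot h$ gains at least $T(W-\mu\beta)$ per period. Hence $\mu_*\ge W/\beta$ in this example.

## V. The Satellite with Drag Panels

### A. Mirror Symmetry

Let $J$ be diagonal, and let $\mathcal G$ be a group of matrices $\operatorname{diag}(\pm1,\pm1,\pm1)$. A wind torque is *$\mathcal G$-symmetric* if
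$$a(t,Qw)=\det(Q)\,Q\,a(t,w)\qquad(Q\in\mathcal G).$$
This is how the torque transforms when the surface of the satellite has the symmetries $\mathcal G$.

**Theorem 2:** Let the principal moments be distinct and let $b$ satisfy A1. The following are equivalent:

1) $\mu_*=0$ whenever $\tau$ satisfies A2 and is the sum of a potential torque and a $\mathcal G$-symmetric wind torque.

2) The major axis and the minor axis each lie in the plane of a reflection in $\mathcal G$.

To see that 2) implies 1), consider the $\alpha$-average of $\ell\cdot\tau$ for the wind torque. It equals the mean of $e\cdot a(t,w)$ over the circle $w\cdot e=\ell\cdot v(t)$. For a reflection $Q\in\mathcal G$, this mean changes sign when $e$ is replaced by $Qe$.

Every regular curve $e(s)$ winds around the major or the minor axis, so it meets the plane of some such $Q$, say at $s=0$. Uniqueness for Euler's equation $e'=|h|\,e\times J^{-1}e$ gives $e(-s)=Qe(s)$. The $\alpha$-average is therefore odd in $s$. Hence $W=0$ and Theorem 1 applies. Appendix C proves the converse, using laws $a$ that are not derived from a surface model.

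The cubesat of [1] has $J_1<J_3<J_2$. Its idealized geometry is symmetric in the planes normal to body axes 2 and 3, and the latter plane contains both the major and the minor axis.

**Corollary 1:** Under A1 and A2, the satellite of [1], subject to gravity gradient and drag, is globally controllable for every $\mu>0$. This holds for every panel area, deployment angle and density profile.

On a circular orbit with $v$ along the track, the two mirror symmetries make the drag torque vanish at the target attitude of [1]. The gravity gradient torque vanishes there too. The satellite can thus be brought from any tumble exactly onto the target motion in finite time.

If a known torque $\tau_1$ satisfying A2 is added, linearity of $\sigma$ gives
$$\mu_*\le 2\sup|\tau_1|/\beta,$$
again independently of the panel size.

### B. Panels of Arbitrary Shape

Without symmetry of the satellite, the answer depends on the atmosphere.

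**Theorem 3:** Consider a circular orbit with mean motion $n$ and $v$ along the track. Let $q>0$ be smooth with period $2\pi/n$, and let $b$ satisfy A1 with $T$ a multiple of $2\pi/n$. Let $\tau$ be the gravity gradient torque plus the panel torque (2)–(3). The following are equivalent:

1) $\mu_*=0$ for every inertia matrix and every finite set of panels.

2) $q(t+\pi/n)=q(t)$ for all $t$.

If 2) fails, there are a panel satellite with scalar inertia, a bound $\mu>0$, and a nonempty open set of initial states from which $|h(t)|\to\infty$ under every admissible control.

If 2) holds, then $v(t+\pi/n)=-v(t)$ and the oddness of (3) make the drag torque average to zero at each fixed attitude. Hence $W=0$, with or without shadowing. Appendix C proves the remaining assertion. Any day–night density difference, however small, therefore lets some panel arrangement overpower sufficiently weak rods.

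## VI. Conclusion

For periodic, rate-independent torques satisfying A1 and A2, rods whose mean authority exceeds twice the windmill torque give global controllability. Mirror planes through the major and minor axes of a triaxial satellite remove the windmill torque of the drag, so such a satellite can carry panels of any size without losing controllability. The results establish that maneuvers exist for a known model. They do not bound the duration or the intermediate spin rate, and they do not supply a feedback law. The best constant in Theorem 1 lies between 1 and 2 and is not determined here.

## Appendix A: Reachable Sets

Work on $\mathcal X=(\mathbb R/T\mathbb Z)\times SO(3)\times\mathbb R^3$ with volume $dt\,dR\,dh$, the first two factors having mass one. Write $B_\rho=\{|h|<\rho\}\subset\mathcal X$. Let $\xi_y$ be the vector field $R\mapsto RS[J^{-1}R^Ty]$, and put
$$X=\partial_t+\xi_h+\tau\cdot\nabla_h,\qquad D_m=(m\times b)\cdot\nabla_h,\qquad Y_m=\xi_{m\times b}-(m\times\dot b)\cdot\nabla_h .$$
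For constant $m$ we have $Y_m=[D_m,X]$, which does not involve $\tau$.

Torque-free motion preserves volume by Liouville's theorem, and $\tau$ does not depend on $h$. Thus $X$, $D_m$ and $X+D_m$ have complete, volume-preserving flows. Denote the flow of $X$ by $\Phi_s$. Denote the time-one flow of $D_m$, which is the *kick* $h\mapsto h+m\times b(t)$, by $K_m$.

We use three standard facts [13]:

- Flows of a bracket-generating family, run in both directions, join any two points of a connected manifold (Chow).
- Arbitrarily short forward compositions of these flows attain full rank as functions of the flow times (Krener).
- For an analytic family, the rank of the generated Lie algebra is constant along each orbit (Nagano).

**Lemma 1:** Fix $t$ with $b\times\dot b\ne0$. The fields $D_m,Y_m$, $m\in\mathbb R^3$, are bracket generating on $SO(3)\times\mathbb R^3$.

*Proof.* The $D_m$ span the translations of $h$ perpendicular to $b$. It suffices to work in the quotient $SO(3)\times\mathbb R$, with coordinate $z=b\cdot h$, where
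$$Y_m=\xi_{m\times b}+m\cdot(b\times\dot b)\,\partial_z.$$
Put $\gamma=R^Tb$. The fields $\xi_{m\times b}$ span the kernel of the one-form $\eta(\Omega)=\gamma\cdot J\Omega$ on body angular velocities. The derivative of $\gamma$ along $\Omega$ is $\gamma\times\Omega$, so
$$d\eta(\Omega_1,\Omega_2)=\gamma\cdot\big((\operatorname{tr}J)I-2J\big)(\Omega_1\times\Omega_2).$$
For a basis of $\ker\eta$, the cross product is a nonzero multiple of $J\gamma$, and this expression is nonzero. Hence the $\xi_{m\times b}$ are bracket generating on $SO(3)$.

The Lie algebra of the $Y_m$ therefore has rank 3 or 4. Every orbit projects onto $SO(3)$, and the fields are invariant under translation in $z$, so the rank is constant. If it were 3, the algebra would span an involutive distribution $\ker(dz-\theta)$, with $\theta$ a one-form on $SO(3)$. Involutivity makes $\theta$ closed. Since $H^1(SO(3);\mathbb R)=0$, it is exact, and so vanishes somewhere. But $\theta(\xi_{m\times b})=m\cdot(b\times\dot b)$ everywhere, a contradiction. ∎

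**Lemma 2:** For $\mu>0$, the set reachable from any point of $\mathcal X$ has nonempty interior.

*Proof.* By A1, $b\times\dot b\neq0$ on some open interval $\mathcal I$. Let $Z$ be the closure in $\mathcal I\times SO(3)$ of the reachable pairs $(t,R)$. By A2 and Baire's theorem, there is an open set $N$ meeting $Z$ such that $\tau$ agrees on $N\cap Z$ with a smooth $\tilde\tau$.

Start from a reachable point over $N$. While trajectories stay over $N$, they coincide with those of the system with torque $\tilde\tau$. That system is bracket generating, by Lemma 1 and the term $\partial_t$ in $X$. Krener's theorem applies. ∎

For the rest of this appendix, let $f$ be the indicator of an open set $\mathcal R\subset\mathcal X$ that is forward invariant under all admissible controls. Invariance gives $(X+D_m)f\ge0$ in distributions for all $|m|\le\mu$. Therefore
$$\nu:=Xf\ \text{ is a nonnegative Radon measure},\qquad \mu\,|b\times\nabla_hf|\le\nu. \tag{6}$$
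The measure $\nu$ is the flux into $\mathcal R$. For a bounded Borel set $A$,
$$\int_A|f\circ\Phi_s-f|\le|s|\,\nu(A'),\qquad \int_A|f\circ K_m-f|\le\frac{\sup|m|}{\mu}\,\nu(A'), \tag{7}$$
where $A'$ is any open set containing the paths from $A$. Here $s$ may be negative, and $m$ may be large and depend smoothly on $t$.

Indeed, for a test function $\chi$, volume preservation gives
$$\int\chi\,(f\circ\Phi_s-f)=\int_0^s\!\!\int\chi\circ\Phi_{-r}\,d\nu\,dr.$$
Taking the supremum over $|\chi|\le1$ proves the first bound. The second follows in the same way from (6).

The next lemma is an isoperimetric inequality. Its large kicks and backward flows serve only to compare values of $f$, and need not be admissible motions.

**Lemma 3:** There are constants $C,L\ge1$ such that, for all large $\rho$,
$$\min\Big(\int_{B_\rho}f,\ \int_{B_\rho}(1-f)\Big)\le C\rho\,\nu(B_{L\rho}).$$

*Proof.* Call a quantity *small* if it has a bound of this form. The constants may change from line to line, so the radius of integration may be enlarged by any fixed factor.

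*Step 1: approximating the flow of $Y_m$.* For bounded $m$ and large $\lambda$, set
$$M_m=\Phi_{-1/\lambda}\circ K_{-\lambda m}\circ\Phi_{1/\lambda}\circ K_{\lambda m}.$$
This map preserves $t$. During the first drift, write the momentum as $\lambda m\times b(t)+k$ and use the fast time $s\in[0,1]$. Then
$$\frac{dR}{ds}=\xi_{m\times b(t)+k/\lambda}(R),\qquad \frac{dk}{ds}=\frac{\tau(t+s/\lambda,R)}{\lambda},\qquad k(0)=h.$$
After the second kick, the momentum is $k(1)-m\times\lambda\big(b(t+1/\lambda)-b(t)\big)$. The last drift obeys the same equations backward, with $m=0$.

It follows that $M_m$ is Lipschitz in $(m,R,h)$, uniformly for $|h|\le\lambda$. Its distance from $\exp Y_m$ is $O((1+|h|)/\lambda)$.

*Step 2: comparison within a cell.* Put $d=1+T\sup|\tau|$, and fix $t_0$ with $b\times\dot b\neq0$. Take any $R_0,R_1\in SO(3)$ and $|y|\le d$. By Lemma 1 and the theorems of Krener and Chow, some composition of maps $\exp Y_m$ and $K_m$ takes $(R_0,0)$ to $(R_1,y)$ with rank 6 in the flow times.

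Let six suitable times vary in a small closed ball. By Brouwer degree, every continuous map of that ball which is uniformly close to this one covers a fixed neighborhood of $(R_1,y)$. By compactness, finitely many such families serve all $R_0,R_1,y$, and all $t$ in an open interval $\mathcal I$ about $t_0$. By translation invariance, they serve every initial momentum.

Replace each $\exp Y_m$ by $M_m$, with $\lambda$ a large fixed multiple of $\rho$. Call the resulting families $\Psi^j_\theta$, where $\theta$ denotes the six times. Let $x=(t,R,h)\in B_\rho$ with $t\in\mathcal I$. By Step 1, the maps $\theta\mapsto\Psi^j_\theta(x)$ are uniformly Lipschitz, and their images cover $\{t\}\times SO(3)\times\{h+y:|y|\le d\}$. The area formula gives
$$\varepsilon(x):=\int_{SO(3)}\int_{|y|\le d}|f(t,R',h+y)-f(x)|\,dy\,dR'\le C\sum_j\int|f(\Psi^j_\theta x)-f(x)|\,d\theta.$$
Each $\Psi_\theta^j$ consists of boundedly many short drifts and kicks of size $O(\rho)$, all volume preserving. Telescoping with (7) shows that the integral of $\varepsilon$ over $B_\rho\cap\{t\in\mathcal I\}$ is small.

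*Step 3: removing $t$ and $R$.* Let $F(t,h)$ be the mean of $f(t,\cdot,\cdot)$ over $SO(3)$ and the unit ball about $h$. Let $F_0(h)$ be the mean of $F(t,h)$ over $t\in\mathcal I$.

Take $x=(t,R,h)$ and $t,t'\in\mathcal I$. The momentum of $x'=\Phi_{t'-t}x$ is within $d-1$ of $h$, so
$$|f(x)-F(t',h)|\le|f(x)-f(x')|+\varepsilon(x').$$
Average over $t'$ and integrate over $x$. By (7), Step 2 and volume preservation,
$$\int_{B_\rho\cap\{t\in\mathcal I\}}|f-F_0|\quad\text{is small.} \tag{8}$$

*Step 4: removing $h$.* Choose a compact interval $\mathcal I'$ of positive length and a shift $\Delta$ such that $\mathcal I'$ and $\mathcal I'+\Delta$ lie in $\mathcal I$, and $b(t)\times b(t+\Delta)\neq0$ on $\mathcal I'$. On this interval, every $y$ with $|y|\le2\rho$ can be written as
$$y=m_1(t)\times b(t)+m_2(t)\times b(t+\Delta),$$
with $m_1,m_2$ smooth and $O(\rho)$.

Apply (7) and (8) to each of the two kicks and average over $\mathcal I'$. This shows that $\int_{|h|<\rho}|F_0(h+y)-F_0(h)|\,dh$ is small, uniformly in $y$. Averaging over $y$ shows that the $L^1$ distance from $F_0$ to its mean $c$ on $|h|<\rho$ is small.

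By (8), the same holds for $f-c$ over $t\in\mathcal I$. Finitely many drifts carry $\mathcal I$ over the whole time circle and change $h$ by less than $d$. Starting from radius $2\rho$ and using (7), we conclude that $\int_{B_\rho}|f-c|$ is small for some constant $c$. Since $|c|+|1-c|\ge1$, the lemma follows. ∎

## Appendix B: Proof of Theorem 1

Let $\mathcal R$ be the interior of the set reachable from a given point. It is forward invariant, and nonempty by Lemma 2. We show below that its flux $\nu$ vanishes. Lemma 3 then implies that $\mathcal R$ has full measure.

The substitution $(t,h)\mapsto(-t,-h)$ turns the time-reversed system into one of the form (1), with the same $\beta$ and $W$. So the set of points from which a given target is reachable also has full measure. The two sets meet, which proves the theorem.

Suppose, then, that $\nu\ne0$.

*Step 1: rescaling at high spin.* Fix a smooth nonincreasing function $\varphi$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. By (6),
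$$\nu(B_\rho)\le\int\varphi(|h|/\rho)\,d\nu=-\frac1\rho\int f\,\varphi'(|h|/\rho)\,\ell\cdot\tau\le C\rho^2.$$
Hence $\nu(B_{3L\rho})\le(3L)^3\nu(B_\rho)$ along a sequence $\rho\to\infty$, since otherwise the growth would be at least cubic. By Lemma 3, along a subsequence, one fixed choice $\tilde f\in\{f,1-f\}$ satisfies
$$\int_{B_{3\rho}}\tilde f\le C\rho\,\nu(B_\rho).$$

Let $u_\rho$ and $\nu_\rho$ be the images under $p=h/\rho$ of the measures
$$\frac{\tilde f\,dt\,dR\,dh}{\rho\,\nu(B_\rho)}\qquad\text{and}\qquad\frac{\nu}{\nu(B_\rho)}.$$
Both have bounded mass on $|p|<3$. Pass to weak limits $u,\nu_\infty\ge0$ there. For a test function $\psi(t,R,p)$, (6) becomes
$$\int\big(\rho^2\,\xi_p\psi+\rho\,\partial_t\psi+\tau\cdot\nabla_p\psi\big)\,du_\rho=\pm\int\psi\,d\nu_\rho .$$
The leading order shows that $u$ is invariant under the torque-free flow of $\xi_p$. The next order gives
$$\int\partial_t\psi\,du=0\quad\text{whenever }\xi_p\psi=0. \tag{9}$$
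The choice $\psi=\varphi(|p|)$ and the inequality in (6) give
$$1\le\int\varphi\,d\nu_\infty=\Big|\int\varphi'\,\ell\cdot\tau\,du\Big|,\qquad \mu\,|b\times\nabla_pu|\le\nu_\infty. \tag{10}$$

*Step 2: resonances carry no mass.* Call a regular state *nonresonant* if the time average of every continuous $g$ along its torque-free motion equals $[g]$. We claim that $u$ is concentrated on such states.

By (10), mollifying $u$ along the planes $p+b(t)^\perp$ approximates it locally in total variation. So $u$ gives no mass to a Borel set whose intersection with each such plane, at fixed $(t,R)$, has zero area. In particular $u(\{p=0\})=0$. This proves the claim for scalar $J$, since every torque-free motion is then a uniform rotation about $\ell$.

Let $J$ be nonscalar, and put $c=e^TJ^{-1}e$. After one period of $e$, a regular motion has turned about $\ell$ by the angle $\Theta=|p|Pc-\Omega$, where $\Omega$ is the signed solid angle enclosed by $e(s)$ [14]. On each family of regular curves, $\Theta$ is analytic in $c$. It is unbounded, because $|p|P\to\infty$ as $c$ approaches the middle eigenvalue of $J^{-1}$. Thus $\Theta/2\pi$ is irrational, and the state is nonresonant, except at countably many values of $c$.

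It remains to show that, for each $c$, the set
$$p^TR(J^{-1}-cI)R^Tp=0$$
is $u$-null. A nonzero quadratic form on $\mathbb R^3$ vanishes identically on at most two affine planes, both through the origin. The planar sections of this set therefore have zero area, except where $b\cdot p=0$ and $R^Tb/|b|$ belongs to a fixed finite set.

Along a torque-free motion with $p\neq0$ and $b\cdot p=0$, at fixed $t$, the analytic curve $R(s)^Tb$ is not constant. Otherwise the angular velocity would be parallel to $b$, whereas its inner product with $p$ is positive. Each such motion thus spends zero time in the exceptional set. By invariance of $u$ and Fubini's theorem, that set is null. This proves the claim.

*Step 3: averaging.* Let $g(R,p)$ be smooth and compactly supported in the regular states with $|p|<3$. Then $[g]$ has the same properties, and $\xi_p[g]=0$. For smooth periodic $\chi$, invariance of $u$, Step 2 and (9) give
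$$\int\chi'(t)\,g\,du=\int\chi'(t)\,[g]\,du=0.$$
Hence $u=dt\otimes U$, where $U$ is a flow-invariant measure concentrated on nonresonant states.

Since $b$ takes two independent directions, (10) shows that $\nabla_pU$ is a locally finite measure. Integrating (10) in $t$, and averaging $\ell\cdot\langle\tau\rangle$ along the torque-free flow, we obtain
$$\mu\beta\int\varphi\,d|\nabla_pU|\le\int\varphi\,d\nu_\infty=\Big|\int\varphi'\,\sigma\,dU\Big|. \tag{11}$$

*Step 4: the flux balance.* For a smooth function $g$ on a ball $B\subset\mathbb R^3$, the sharp trace inequality [15] states that
$$\inf_{c\in\mathbb R}\int_{\partial B}|g-c|\le2\int_B|\nabla g|.$$
For a ball centered at the origin, it implies $\int_{\partial B}|g(p)-g(-p)|\le4\int_B|\nabla g|$.

Apply this at each $R$ to a mollification of $U$, on the ball of radius $r$. Multiply by $-\varphi'(r)$, integrate in $r$ and $R$, and remove the mollification. With $U^-$ the image of $U$ under $p\mapsto-p$, this gives
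$$\int|\varphi'|\,d|U-U^-|\le4\int\varphi\,d|\nabla_pU|.$$
By the oddness (5),
$$\Big|\int\varphi'\sigma\,dU\Big|=\frac12\Big|\int\varphi'\sigma\,d(U-U^-)\Big|\le2W\int\varphi\,d|\nabla_pU|. \tag{12}$$
The last integral is finite. It is positive because $\int\varphi\,d\nu_\infty\ge1$. Thus (11) and (12) give $\mu\beta\le2W$, contrary to the hypothesis. ∎

## Appendix C: Converse Parts of Theorems 2 and 3

### Theorem 2

Suppose that axis 1 is the major or the minor axis and lies in no mirror plane of $\mathcal G$. Then no $Q\in\mathcal G$ has both $\det Q=-1$ and $Q_{22}Q_{33}=-1$. A group is not the union of two proper subgroups, so one of these two characters is trivial on $\mathcal G$. Take the potential torque to be zero.

If $\det Q\equiv1$, the law $a(w)=w$ is $\mathcal G$-symmetric and gives $\tau=v(t)$. Choose $v$ with $\langle v\rangle\ne0$. For small $\mu$, the quantity $\langle v\rangle\cdot h$ increases over every period, so $\mu_*>0$.

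If $Q_{22}Q_{33}\equiv1$, the constant law $a=(1,0,0)$ is $\mathcal G$-symmetric. Put $M=R^Th$ and
$$N^2=|J_1^{-1}-J_2^{-1}|M_2^2+|J_1^{-1}-J_3^{-1}|M_3^2 .$$
Because axis 1 is extremal, $N$ is conserved by torque-free motion. It is also unaffected by $a$, so $\dot N\le C\mu$. Choose $\delta>0$ so that $M_1\ge|M|/2$ on the cone $M_1>0$, $N\le\delta|M|$. On this cone $\frac{d}{dt}|M|\ge\frac12-C\mu$. For small $\mu$, the quantity $\delta|M|-N$ increases there, and no trajectory leaves the cone. Again $\mu_*>0$. ∎

### Theorem 3

Suppose that 2) fails. Take $J$ scalar, so that the gravity gradient torque vanishes.

*Step 1: a trapping criterion.* Put $r=|h|$. The averages $[\langle\tau\rangle]$ and $[R^T\langle\tau\rangle]$ depend only on $(\ell,e)\in S^2\times S^2$. Their tangential parts define a vector field $F$ there.

Over one period, $h$ and $R^Th$ change by $O(1)$. Each revolution of the body is therefore within $O(1/r)$ of a uniform rotation around the circle $\{R:Re=\ell\}$. Summing over revolutions gives the increments per period,
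$$\Delta r=T\sigma+O(\mu+r^{-1}),\qquad \Delta(\ell,e)=\frac Tr\Big(F+O(\mu+r^{-1})\Big). \tag{13}$$

Suppose that $\tau$ is smooth and that $F$ has a zero with Hurwitz Jacobian at which $\sigma>0$. For small $\mu$ and large $r$, (13) preserves a small sublevel set of a quadratic Lyapunov function about that zero. It also increases $r$ by at least a fixed amount per period. So $r\to\infty$ under every control. This conclusion survives any uniformly small Lipschitz perturbation of $\tau$, since the Lipschitz constant affects only how large the initial $r$ must be.

We also need an identity. The volume is a constant multiple of $r^2dr\,d\ell\,de\,d\alpha$, where $\alpha$ is the spin angle. Averaging the divergence-free field $\tau\cdot\nabla_h$ shows that $\sigma\partial_r+F/r$ preserves $r^2dr\,d\ell\,de$. Hence
$$\operatorname{div}F=-2\sigma. \tag{14}$$

*Step 2: a smooth law.* Write $v=(\cos\gamma,\sin\gamma,0)$ with $\gamma=nt$. Let $j$ be the lowest odd harmonic present in $q$. Choose the origin of $\gamma$ so that this harmonic is a positive multiple of $\cos j\gamma$. Then
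$$H(\ell)=\langle q\,(\ell\cdot v)^j\rangle$$
is a positive multiple of $\operatorname{Re}(\ell_1+i\ell_2)^j$. It has a nondegenerate maximum on the sphere at $\ell_0=(1,0,0)$.

Fix a unit body vector $e_0$, an odd polynomial $g$ and a number $\Lambda$. Consider $a(t,w)=q(t)a_0(w)$, where
$$a_0(w)=g(c)(e_0-cw)+\Lambda jc^{j-1}\,w\times e_0,\qquad c=e_0\cdot w.$$
By axial symmetry, the set $e=e_0$ is invariant under $F$. On it, $c=\ell\cdot v$. With $k(c)=(1-c^2)g(c)$, we find there that
$$\sigma=\langle qk(c)\rangle,\qquad F^\ell=-\langle q\,c\,g(c)(v-c\ell)\rangle+\Lambda\,\nabla H\times\ell.$$
The last term is divergence free. On the sphere, $\nabla c=v-c\ell$ and $\operatorname{div}(\chi(c)\nabla c)=((1-c^2)\chi)'$. Hence
$$\operatorname{div}_\ell F^\ell=-\sigma-\kappa,\qquad \kappa:=\langle q\,c\,k'(c)\rangle. \tag{15}$$

*Step 3: choosing $g$.* We claim that some $g$ gives $\sigma=1$ and $\kappa=0$ at $\ell_0$. At that point, $\sigma=\int_0^1k\,\omega\,dc$ and $\kappa=\int_0^1ck'\omega\,dc$, where
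$$\omega(\cos\gamma)=\frac{q_*(\gamma)}{\sin\gamma},\qquad q_*(\gamma)=\frac{q(\gamma)+q(-\gamma)-q(\pi-\gamma)-q(\pi+\gamma)}{2\pi}.$$
The function $q_*$ is smooth and even. It contains the harmonic $\cos j\gamma$, so $\omega\not\equiv0$.

If the claim fails, then $\sigma=\theta\kappa$ as linear functionals of $g$, for some constant $\theta$. By $C^1$ approximation, this holds for all $k\in C_c^\infty(0,1)$, so $\omega=-\theta(c\omega)'$. Then $\theta\neq0$ and $\omega=Cc^s$ for some $s$ and some $C\ne0$. This gives $q_*(\gamma)=C\sin\gamma\cos^s\gamma$ for small $\gamma>0$, contradicting $q_*'(0)=0$.

*Step 4: a stable zero.* For large $\Lambda$, the implicit function theorem gives a zero of $F^\ell$ within $O(1/\Lambda)$ of $\ell_0$, with positive Jacobian determinant. At this zero, with $e=e_0$, the Jacobian of $F$ is block triangular.

By (15), the trace of the $\ell$-block tends to $-1$ as $\Lambda\to\infty$, so that block is Hurwitz. By (14), the trace of the $e$-block is $-\sigma+\kappa$, which also tends to $-1$. The $e$-block commutes with rotations about $e_0$, so the real parts of its eigenvalues equal half its trace. It is therefore Hurwitz as well. Since $\sigma\to1$, Step 1 applies.

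*Step 5: realization by panels.* The law $a_0$ is odd and perpendicular to $w$. Thus $a_0=w\times C(w)$, where $C=a_0\times w$ is even. Linear combinations of the functions $w\mapsto|n_i\cdot w|$ are uniformly dense among the even continuous functions on the sphere [16, Sec. 3.5]. So $C$ is a uniform limit of sums $\sum A_i|n_i\cdot w|\,r_i$. By Step 1, a sufficiently close sum gives the required panels. ∎

## References

[1] R. Sutherland, I. Kolmanovsky, and A. Girard, "Attitude control of a 2U cubesat by magnetic and air drag torques," arXiv:1707.04959, 2017.

[2] Y. Yang, "Controllability of spacecraft using only magnetic torques," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 52, 2016.

[3] V. M. Morozov and V. I. Kalenova, "Stabilization of satellite relative equilibrium using magnetic moments and aerodynamic forces," *Cosmic Research*, vol. 60, 2022.

[4] M. L. Psiaki, "Nanosatellite attitude stabilization using passive aerodynamics and active magnetic torquing," *J. Guid. Control Dyn.*, vol. 27, 2004.

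[5] F. Geyer, F. Tuttas, W. Fichter, and T. Cunis, "Sum-of-squares stability verification on manifolds with applications in spacecraft attitude control," arXiv:2604.13727, 2026.

[6] S. P. Bhat, "Controllability of nonlinear time-varying systems: Applications to spacecraft attitude control using magnetic actuation," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[7] P. E. Crouch, "Spacecraft attitude control and stabilization: Applications of geometric control theory to rigid body models," *IEEE Trans. Autom. Control*, vol. 29, 1984.

[8] K.-Y. Lian, L.-S. Wang, and L.-C. Fu, "Controllability of spacecraft systems in a central gravitational field," *IEEE Trans. Autom. Control*, vol. 39, 1994.

[9] D. Burago, S. Ivanov, and A. Novikov, "A survival guide for feeble fish," *Algebra i Analiz*, vol. 29, 2017.

[10] P. Cardaliaguet, J. Nolen, and P. E. Souganidis, "Homogenization and enhancement for the G-equation," *Arch. Ration. Mech. Anal.*, vol. 199, 2011.

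[11] F. L. Chernous'ko, "On the motion of a satellite about its center of mass under the action of gravitational moments," *J. Appl. Math. Mech.*, vol. 27, 1963.

[12] D. P. Rubincam and S. J. Paddack, "Zero secular torque on asteroids from impinging solar photons in the YORP effect: A simple proof," *Icarus*, vol. 209, 2010.

[13] A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*. Springer, 2004, Chs. 5 and 8.

[14] R. Montgomery, "How much does the rigid body rotate? A Berry's phase from the 18th century," *Amer. J. Phys.*, vol. 59, 1991.

[15] V. Maz'ya, *Sobolev Spaces*, 2nd ed. Springer, 2011, Ch. 9.

[16] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge Univ. Press, 2014.
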